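# Optimal Rényi Privacy Bounds for the Sparse Vector Technique with Arbitrary Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sparse Vector Technique (SVT) compares up to $k$ noisy query answers with a noisy threshold and stops after $c$ positive outcomes. Zhu and Wang bounded its Rényi differential privacy (RDP) by the RDP of its two noise-adding subroutines. In this paper, we determine the best possible bound of this kind up to universal constants, for every $c$, every $k$ and every order $\alpha\ge2$, whenever the threshold receives at least as much privacy budget as one query. For example, if $c=1$ and both subroutines are $(\alpha,\epsilon)$-RDP with $\epsilon\le1/\alpha$, the earlier bound $2\epsilon+\log(1+k)/(\alpha-1)$ becomes $\Theta(\alpha^{-1}\log(1+\alpha\epsilon k^{2/3}))$. For a general cut-off, the exponent $2/3$ becomes $1-3^{-c}$. We also give a bound with explicit constants that improves the earlier one at every order $\alpha>1$.

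## 1 Introduction

The Sparse Vector Technique [Dwork et al., 2009] lets an analyst test a long adaptive stream of queries against a threshold, at a privacy cost governed mainly by the number of positive answers. Its classical analysis uses Laplace noise [Lyu et al., 2017].

Zhu and Wang [2020, Theorems 8 and 11] extended the analysis to arbitrary noise. If the threshold noise is $(\alpha,\epsilon_\rho)$-RDP and the query noise is $(\alpha,\epsilon_\nu)$-RDP, they show that the order-$\alpha$ RDP of SVT is at most
$$\epsilon_\rho+c\,\epsilon_\nu+\frac1{\alpha-1}\log\sum_{j=0}^c\binom kj. \tag{1}$$
Their analysis has been used or adapted for Gaussian selection [Lebensold et al., 2024] and sequential testing [Michel et al., 2025]. To our knowledge it remains the best available under these hypotheses, apart from the composition bound $k\epsilon_\nu$. However, the last term of (1) does not decrease when more noise is added.

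This leads to three questions.

1. What is the best RDP bound for SVT that follows from the RDP of its subroutines?
2. Do the two noises contribute separately, as in (1), or can one reduce the cost of the other?
3. Is there a privacy price for keeping the same noisy threshold after a positive answer?

Theorem 6 answers the first question with matching upper and lower bounds. It shows that the two noises interact multiplicatively, and that keeping the threshold can cost a polynomial factor in $k$.

**A remark on novelty and earlier work.** The new ingredients are a smoothing inequality for an uncertain threshold, its recursion over positive answers, and a matching multiscale attack. We start from the threshold shift of Lyu et al. [2017], in the Rényi form of Zhu and Wang [2020].

Charging privacy loss to positive outcomes is the idea behind target charging [Cohen and Lyu, 2023], which assumes pure or approximate DP tests. Proposition 5 is analogous to the $k\delta(\epsilon)$ bound for noisy max of Koskela et al. [2024]. Using a second Rényi order, as in Theorem 7, has a precedent in Papernot and Steinke [2022].

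We also borrow several classical tools. Lemma 10 follows the usual proof of the Hardy, Doob and Carleson maximal inequalities. Our bound on the analyst's knowledge of the threshold is in the spirit of the van Trees inequality. The noise in Lemma 12 is built from a concave profile, as in Bobkov [1996], and the Hölder step in Lemma 13 is the variational bound of Atar et al. [2015].

**Symbols and notations.** Logarithms are natural. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants, which do not depend on $\alpha$, $c$, $k$ or the noise. Laplace noise of rate $s$ has density $\frac s2e^{-s|u|}$.

## 2 Preliminary

### 2.1 Rényi differential privacy

For $\alpha>1$, let $\mathbb D_\alpha(P\|Q)=\frac1{\alpha-1}\log\mathbb E_Q[(dP/dQ)^\alpha]$. A mechanism $\mathcal M$ is $(\alpha,\epsilon)$-RDP if $\mathbb D_\alpha(\mathcal M(D)\|\mathcal M(D'))\le\epsilon$ for all neighboring $D,D'$. It is $\zeta$-zCDP if it is $(\alpha,\alpha\zeta)$-RDP for all $\alpha>1$.

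**Definition 1.** A real noise $Z$ is *$(\alpha,\epsilon)$-RDP at sensitivity $\Delta$* if $\mathbb D_\alpha(Z+h\|Z)\le\epsilon$ for all $|h|\le\Delta$.

**Lemma 2** (Standard facts [van Erven and Harremoës, 2014; Bun and Steinke, 2016; Mironov, 2017]).

1. $\mathbb D_\alpha$ is nondecreasing in $\alpha$ and does not increase under post-processing. For an infinite transcript, it is the limit of the divergences of the finite prefixes.
2. RDP parameters add under adaptive composition.
3. An $\epsilon$-DP mechanism is $(\alpha,\min\{\epsilon,\alpha\epsilon^2/2\})$-RDP.
4. Every event $E$ satisfies $P(E)^\alpha Q(E)^{1-\alpha}\le e^{(\alpha-1)\mathbb D_\alpha(P\|Q)}$.

### 2.2 The generalized sparse vector technique

> **Algorithm 1** (Generalized SVT [Zhu and Wang, 2020], without resampling)
>
> **Input:** data $D$, adaptive queries $q_1,q_2,\dots$ of sensitivity $\Delta$, threshold $T$, cut-off $c$, maximum length $k\ge c$.
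>
> 1. Draw the threshold noise $\rho$.
> 2. For $i=1,\dots,k$, draw an independent copy $\nu_i$ of the query noise $\nu$. Output $\top$ if $q_i(D)+\nu_i\ge T+\rho$, and $\bot$ otherwise. Halt at the $c$-th $\top$.

Throughout, $\rho$ is $(\alpha,\epsilon_\rho(\alpha))$-RDP at sensitivity $\Delta$, and $\nu$ is $(\alpha,\epsilon_\nu(\alpha))$-RDP at sensitivity $2\Delta$. These are the hypotheses of (1). We omit the argument when it is $\alpha$, and put
$$a_\beta=e^{(\beta-1)\epsilon_\nu(\beta)}-1,\qquad a=a_\alpha,\qquad b=e^{(\alpha-1)\epsilon_\rho}-1.$$

**Definition 3** (Optimal transfer bound). Let $\epsilon^*=\epsilon^*(\alpha,\epsilon_\rho,\epsilon_\nu,c,k)$ be the supremum of $\mathbb D_\alpha(\mathcal M(D)\|\mathcal M(D'))$ for Algorithm 1. The supremum is over all noises satisfying the two hypotheses at order $\alpha$, all analysts and all neighboring datasets.

Thus $\epsilon^*$ is the smallest function that can replace (1).

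## 3 Main results

### 3.1 RDP analysis with $c=1$

**Theorem 4.** Let $c=1$, $\alpha\ge2$ and $0<\epsilon_\nu\le\epsilon_\rho\le1/\alpha$. Then
$$\epsilon^*\asymp\min\Big\{k\epsilon_\nu,\ \frac1\alpha\log\big(1+\alpha\,(k\epsilon_\nu)^{2/3}\epsilon_\rho^{1/3}\big)\Big\}.$$

This is a special case of Theorem 6, which also covers larger budgets.

**Remark** (Size of the improvement). Take $\alpha=2$ and $\epsilon_\rho=\epsilon_\nu=1/k$. Then (1) gives $\Theta(\log k)$ and composition gives $1$. The true worst case is $\Theta(k^{-1/3})$.

**Remark** (Intuition for the exponent). A comparison is most revealing when the threshold falls on a steep part of the tail of $\nu$. Steep parts are narrow, and the analyst does not know the threshold. Most queries are therefore spent searching for it.

The next result has explicit constants and allows unbounded streams.

**Proposition 5.** Let $c=1$, $\alpha>1$ and $k\le\infty$. Let $K$ be the number of queries answered on $D'$. Put $k_\infty=\sup_z\mathbb E[K\mid\rho=z]$ and $k_\gamma=(\mathbb E[\mathbb E[K\mid\rho]^\gamma])^{1/\gamma}$. For $\gamma>1$ and $\gamma^*=\gamma/(\gamma-1)$,
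$$\mathbb D_\alpha(\mathcal M(D)\|\mathcal M(D'))\le\min\Big\{\epsilon_\rho(\alpha)+\frac{\log(1+ak_\infty)}{\alpha-1},\ \ \frac{\alpha-1/\gamma^*}{\alpha-1}\epsilon_\rho(\gamma^*\alpha)+\frac{\log(1+ak_\gamma)}{\alpha-1}\Big\}.$$

The first two bounds of [Zhu and Wang, 2020, Theorem 8] have the larger quantity $(1+a)k_\gamma$ in place of $1+ak_\gamma$.

### 3.2 Generalized SVT with $c>1$

Put $N=ka$, $y_0=\min\{b,N,1\}$ and
$$y_j=N^{1-3^{-j}}y_0^{\,3^{-j}},\qquad n=\max\big\{1,\ \#\{1\le j\le c:y_j>1\}\big\},\qquad F=n\log\Big(1+\frac{y_c}n\Big).$$
The sequence $y_j$ is nondecreasing, is at most $N$, and satisfies $y_{j+1}^3=N^2y_j$.

**Theorem 6** (Optimal transfer theorem). For all $\alpha\ge2$, $0<\epsilon_\nu\le\epsilon_\rho<\infty$ and $1\le c\le k<\infty$,
$$\boxed{\ \epsilon^*\asymp\min\{\epsilon_\rho,k\epsilon_\nu\}+\frac n\alpha\log\Big(1+\frac{y_c}n\Big).\ }$$
The upper bound also holds when $\epsilon_\rho<\epsilon_\nu$. The lower bound uses only symmetric log-concave noise.

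The upper bound is proved in Appendix C and the lower bound in Appendix D.

**Remark** (Equal budgets). If $\epsilon_\rho=\epsilon_\nu=\epsilon\le1/(\alpha k)$, then $\epsilon^*\asymp\epsilon\,k^{1-3^{-c}}$, uniformly in $c$. Zhu and Wang considered a general bound of $\epsilon_\rho+c\epsilon_\nu$ unlikely. In this regime, the true worst case differs from that expression by a factor of order $k^{1-3^{-c}}/c$.

**Remark** (Resampling). Suppose $\rho$ is redrawn after each $\top$. The algorithm is then a composition of at most $c$ runs with cut-off one, so in the same regime its RDP is $O(c\epsilon k^{2/3})$. Without resampling, the worst case is already $\Theta(\epsilon k^{8/9})$ at $c=2$. Resampling can therefore be polynomially more private.

For computing privacy parameters, we give a bound with small constants. It can also use a guarantee on $\nu$ at a higher order.

**Theorem 7** (Explicit bound). Let $1<\alpha\le\beta<\infty$ and $U_\beta=\frac1{\beta-1}\log\sum_{j=0}^c\binom kja_\beta^{\,j}$. Then
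$$\mathbb D_\alpha(\mathcal M(D)\|\mathcal M(D'))\le\epsilon_\rho(\alpha)+U_\beta\cdot\min\Big\{1,\ 10\alpha\Big(\frac1\beta+\frac{U_\beta}c\Big)\Big\}.$$

Since $a^j<(1+a)^c$ for $j\le c$, the choice $\beta=\alpha$ strictly improves (1) for all parameters.

### 3.3 Application to composition without resampling

Zhu and Wang asked for $\sqrt c$ composition when the threshold is never refreshed. For Gaussian noise they obtained it when $\delta$ is roughly below $k^{-c}$. Theorem 7 gives a version for general noise and every $\delta$.

**Corollary 8.**

1. If $\nu$ is $\epsilon$-DP at sensitivity $2\Delta$, then Algorithm 1 has RDP at most $\epsilon_\rho(\alpha)+c\min\{\epsilon,10\alpha\epsilon^2\}$, even for $k=\infty$.
2. If $\rho$ is $\zeta_\rho$-zCDP and $\nu$ is $\zeta$-zCDP at their respective sensitivities, with $\zeta\le1$, then Algorithm 1 is $(\zeta_\rho+120c\zeta\log(ek/c))$-zCDP.

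Part 1 contains the third bound of [Zhu and Wang, 2020, Theorem 8]. For pure-DP noise, the $\sqrt c$ rate in $(\epsilon,\delta)$ form is already available from target charging.

## 4 Discussion

Theorem 6 concerns the worst noise allowed by a guarantee at one order. A particular noise, such as the Gaussian, can do better because it also has guarantees at higher orders. Theorem 7 uses that information, but we do not claim it is optimal for a whole RDP curve.

The constants in Theorem 6 are large, so numerical calibration should use Proposition 5 or Theorem 7. We do not determine $\epsilon^*$ for $1<\alpha<2$ or for $\epsilon_\rho<\epsilon_\nu$.

## 5 Conclusion

We determined, up to universal constants, the RDP that generalized SVT inherits from its subroutines when $\alpha\ge2$ and $\epsilon_\rho\ge\epsilon_\nu$. Threshold noise limits how precisely an analyst can aim a query. Each positive answer weakens this protection, and the exponent $1-3^{-c}$ measures by how much.

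---

# A Tools for the upper bounds

## A.1 The shifted experiment

Absorb $T$ into the queries and condition on the analyst's coins. Let $S(u)=\Pr[\nu\ge u]$. The law of $\nu$ is equivalent to its translates by $\pm2\Delta$, so $0<S<1$.

Set $z=\rho+\Delta$ on $D$ and $z=\rho$ on $D'$. Let $P$ and $Q$ be the respective joint laws of $z$ and the transcript. By post-processing, it suffices to bound $\mathbb D_\alpha(P\|Q)$.

A *strategy* assigns to each partial transcript two numbers: $v=q(D')\in\mathbb R$ and $h=\Delta+q(D)-q(D')\in[0,2\Delta]$. Given $z$, the probabilities of $\top$ under $P$ and $Q$ are
$$p=S(z-v-h)\ \ge\ p'=S(z-v).$$

Define $f_\alpha(r)=r^\alpha-1-\alpha(r-1)\ge0$ and
$$\chi_\alpha(P\|Q)=\mathbb E_Qf_\alpha(dP/dQ)=e^{(\alpha-1)\mathbb D_\alpha(P\|Q)}-1.$$
We write $\chi_\alpha(p\|p')$ for Bernoulli laws. By post-processing, both $\chi_\beta(p\|p')$ and $\chi_\beta(p'\|p)$ are at most $a_\beta$.

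Let $A=p^\alpha p'^{\,1-\alpha}$ and $B=(1-p)^\alpha(1-p')^{1-\alpha}$. Then
$$A\ge p,\qquad B\le1-p,\qquad A+B=1+\chi_\alpha(p\|p'). \tag{2}$$

Consider a run of at most $k$ queries that ends at its first $\top$. Its queries are fixed in advance, since it continues only after $\bot$. Given $z$, the $\alpha$-th moment of its likelihood ratio telescopes:
$$\sum_iA_i\prod_{l<i}B_l+\prod_lB_l=1+R,\qquad R=\sum_i\chi_\alpha(p_i\|p_i')\prod_{l<i}B_l\le ka. \tag{3}$$

## A.2 Elementary inequalities

For $\alpha\ge2$,
$$f_\alpha(r)\ge(r^{\alpha/2}-1)^2\quad(r\ge0),\qquad f_\alpha(r)\le2(r^{\alpha/2}-1)^2\quad(r\ge1). \tag{4}$$
In the first inequality, the difference of the two sides is $2f_{\alpha/2}(r)\ge0$. For the second, put $v=r^{\alpha/2}$ and use $\alpha(r-1)\ge2\log v\ge2(v-1)-(v-1)^2$.

Since $(r-1)_+\le\frac2\alpha(r^{\alpha/2}-1)_+$, the first inequality and Cauchy–Schwarz give
$$r^\alpha\le2+2f_\alpha(r),\qquad \mathrm{TV}(P,Q)\le\tfrac2\alpha\sqrt{\chi_\alpha(P\|Q)}. \tag{5}$$

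For any $\alpha>1$ and $0\le w<1$, let $G_\alpha(w)=(1-w)^{1-\alpha}-1-(\alpha-1)w$. It vanishes with its derivative at $0$, and $G_\alpha''(w)=\alpha(\alpha-1)(1-w)^{-\alpha-1}$. Hence
$$\frac{\alpha-1}\alpha(e^{\alpha w}-1-\alpha w)\le G_\alpha(w)\le\frac{\alpha(\alpha-1)w^2}{2(1-2\alpha w)}, \tag{6}$$
where the upper bound requires $\alpha w<1/2$.

For $\alpha\le\beta$, the ratio $G_\alpha''/G_\beta''$ is nonincreasing. Applying the monotone form of l'Hôpital's rule twice shows that $G_\alpha/G_\beta$ is nonincreasing too.

**Lemma 9.** Put $d=p-p'$, $p_*=\min\{p,1-p'\}$ and $w=d/p_*$. For all $\alpha,\beta>1$,
$$\chi_\alpha(p\|p')\le2p_*G_\alpha(w),\qquad p_*G_\beta(w)\le a_\beta.$$

*Proof.* Direct substitution gives
$$\chi_\alpha(p\|p')=p\,G_\alpha(d/p)+(1-p')\,f_\alpha\big(1-d/(1-p')\big).$$
Comparing second derivatives shows that $f_\alpha(1-u)\le G_\alpha(u)$. By convexity, $uG_\alpha(d/u)$ is nonincreasing in $u$. This proves the first claim.

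For the second, $p_*G_\beta(w)$ is either the $\top$ term of $\chi_\beta(p\|p')$ or the $\bot$ term of $\chi_\beta(p'\|p)$. All terms are nonnegative. ∎

# B Proofs of the explicit bounds

*Proof of Proposition 5.* By Lemma 2 we may assume $k<\infty$. By (2),
$$\prod_{l<i}B_l\le\prod_{l<i}(1-p_l')=\Pr[K\ge i\mid\rho=z].$$
So $R\le a\,\mathbb E[K\mid\rho=z]$ in (3). Let $\ell_\rho$ be the density of the law of $\rho+\Delta$ with respect to the law of $\rho$. Then
$$e^{(\alpha-1)\mathbb D_\alpha(P\|Q)}\le\mathbb E\big[\ell_\rho(\rho)^\alpha\,(1+a\,\mathbb E[K\mid\rho])\big].$$
Taking the supremum of the second factor gives the first bound. Hölder's and Minkowski's inequalities give the second. ∎

*Proof of Theorem 7.* The law of $z$ contributes at most $\epsilon_\rho(\alpha)$. It therefore suffices to bound the conditional divergence given $z$, uniformly in $z$.

**Step 1: the bound $U_\beta$.** Let $W(k,c)=\sum_{j\le c}\binom kja_\beta^j$. We claim that the conditional $\beta$-th moment of the likelihood ratio is at most $W(k,c)$. This is clear if $k=0$ or $c=0$. Otherwise, induction and (2) at order $\beta$ bound the moment by
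$$(1+a_\beta-B)\,W(k-1,c-1)+B\,W(k-1,c).$$
This expression is nondecreasing in $B\le1$ and equals $W(k,c)$ at $B=1$. The claim follows. By monotonicity in the order, the conditional divergence of order $\alpha$ is at most $U_\beta$.

For $j\le c$ we have $(k/c)^j\le\binom kj/\binom cj\le(ek/c)^j$, where the second inequality uses $c!/(c-j)!\ge(c!)^{j/c}\ge(c/e)^j$. Therefore
$$(1+ka_\beta/c)^c\le W(k,c)\le(1+eka_\beta/c)^c. \tag{7}$$

**Step 2: the additional factor.** Put $u=U_\beta/c$. We may assume $10\alpha(u+1/\beta)<1$. Define $t\in(0,1)$ by $G_\beta(t)=e^{(\beta-1)u}-1$. By (7), $G_\beta(t)\ge ka_\beta/c$. By (6),
$$e^{\beta t}-1-\beta t\le\tfrac\beta{\beta-1}\big(e^{(\beta-1)u}-1\big)\le e^{\beta u}-1.$$
For $X,Y\ge0$, the inequality $e^X-X\le e^Y$ implies $X\le Y+\sqrt{2Y}$. Indeed, $e^X-X$ is increasing, and at $X=Y+\sqrt{2Y}$ it is at least $e^Y(1+\sqrt{2Y}+Y)-Y-\sqrt{2Y}\ge e^Y$. Hence
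$$t^2\le\big(u+\sqrt{2u/\beta}\big)^2\le3u(u+1/\beta),\qquad\alpha t<\sqrt3/10.$$
Set $g=2G_\alpha(t)$. By (6), $g\le1.54\,\alpha(\alpha-1)t^2<0.047$.

Now apply Lemma 9. If $w\le t$, then $\chi_\alpha(p\|p')\le gp$. If $w>t$, monotonicity of $G_\alpha/G_\beta$ gives $\chi_\alpha(p\|p')\le ga_\beta/G_\beta(t)\le gc/k$. In both cases, (2) yields
$$(1-g)A+B\le1+gc/k.$$
Iterate this inequality over at most $k$ queries. At most $c$ factors $1-g$ occur in any transcript, so the conditional $\alpha$-th moment is at most $(1-g)^{-c}e^{gc}\le e^{2.05gc}$. The conditional divergence is thus at most $2.05gc/(\alpha-1)\le10\alpha cu(u+1/\beta)$. ∎

*Proof of Corollary 8.* Let $L=\log(ek/c)\ge1$. By (7), $U_\beta/c\le\epsilon_\nu(\beta)+L/(\beta-1)$.

For part 1, let $\beta\to\infty$ in Theorem 7, and then let $k\to\infty$.

For part 2, put $\beta=1+\sqrt{L/\zeta}$. Then $U_\beta/c\le3\sqrt{\zeta L}$ and $1/\beta\le\sqrt{\zeta L}$, which proves the claim for $\alpha\le\beta$. For $\alpha>\beta$, use $U_\alpha/c\le\alpha\zeta+L/(\alpha-1)\le2\alpha\zeta$. ∎

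# C Proof of Theorem 6: the upper bound

Fix $\alpha\ge2$ and the two noises, and write $G=G_\alpha$. We first show that revealing comparisons occupy a small part of the line.

For $u\in\mathbb R$, consider the pair $p=S(u-2\Delta)$ and $p'=S(u)$, with $d$ and $w$ as in Lemma 9. For $0<t<1$, define
$$\varphi_t(u)=\chi_\alpha(p\|p')\,\mathbf 1\{w>t\}.$$

**Lemma 10.** $\displaystyle\sum_{i\in\mathbb Z}\ \sup_{u\in[i\Delta,(i+1)\Delta)}\varphi_t(u)\le384\,a/t.$

*Proof.* Take finitely many points $u_1<u_2<\cdots$ with gaps at least $2\Delta$, and let $p_i,p_i',d_i,w_i$ be the associated quantities. The numbers $d_i$ are the probabilities of the disjoint intervals $[u_i-2\Delta,u_i)$. Hence the weights $\omega_i=d_ip_i'/p_i\le\min\{d_i,p_i'\}$ satisfy
$$\sum_{l\ge i}\omega_l\le p_i'+\sum_{l>i}d_l\le2p_i'.$$

Let $\psi(r)=(r^{\alpha/2}-1)_+$, a convex function. Let $\ell$ be the density of the law of $\nu+2\Delta$ with respect to the law of $\nu$, and put $V=\psi(\ell(\nu))$. By (4), $\mathbb EV^2\le a$.

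Fix $\lambda>0$, and let $i$ be the first index with $\psi(p_i/p_i')>\lambda$, if there is one. Since $p_i/p_i'=\mathbb E[\ell(\nu)\mid\nu\ge u_i]$, Jensen's inequality gives
$$\lambda p_i'\le\mathbb E[V;\nu\ge u_i]\le\lambda p_i'/2+\mathbb E[V;V>\lambda/2].$$
Therefore
$$\sum_{l:\,\psi(p_l/p_l')>\lambda}\omega_l\le\frac4\lambda\,\mathbb E[V;V>\lambda/2].$$
Integrating against $2\lambda\,d\lambda$ gives $\sum_l\omega_l\psi(p_l/p_l')^2\le16a$. By (4),
$$\sum_ld_l\,G(d_l/p_l)=\sum_l\omega_lf_\alpha(p_l/p_l')\le32a.$$

The same argument with left tails and the shift $-2\Delta$ gives $\sum_ld_lG(d_l/(1-p_l'))\le32a$. So $\sum_ld_lG(w_l)\le64a$. Lemma 9 gives $\varphi_t(u_l)\le2d_lG(w_l)/t$, and hence $\sum_l\varphi_t(u_l)\le128a/t$.

Finally, split the intervals in the statement into three classes according to $i\bmod3$. Points from distinct intervals of one class are more than $2\Delta$ apart. ∎

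Let $H_j$ be the transcript up to the $j$-th $\top$, or the whole transcript if there are fewer. Let $P_j,Q_j$ be the two laws of $(z,H_j)$. Define $b_j$ as the supremum of $\chi_\alpha(P_j\|Q_j)$ over all strategies. Then $b_0\le b$.

**Lemma 11** (Cost of one more positive answer). For $j<c$ and $X=N\sqrt{b_j}$,
$$b_{j+1}\le b_j+C\,(X^{2/3}+X)+2Nb_j,$$
where $C$ is universal.

*Proof.* Fix a strategy and let $L=dP_j/dQ_j$. Apply (3) to the run that follows $H_j$. Using $R\le N$ and (5),
$$\chi_\alpha(P_{j+1}\|Q_{j+1})\le b_j+\mathbb E_{Q_j}[L^\alpha R]\le b_j+2\,\mathbb E_{Q_j}R+2Nb_j. \tag{8}$$

We next bound how well $H_j$ locates the threshold. Put
$$\tau=\sum_H\sup_uQ_j\big(H_j=H,\ u\le z<u+\Delta\big).$$
Consider the strategy with the same values $v$ and with $h\equiv\Delta$. Its law $Q_j$ is unchanged. Its other law $P_j^0$ is $Q_j$ with $z$ translated by $\Delta$. For any function $u(\cdot)$ of the transcript, (5) gives
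$$Q_j\big(u(H_j)\le z<u(H_j)+\Delta\big)=(P_j^0-Q_j)\big(z\ge u(H_j)+\Delta\big)\le\tfrac2\alpha\sqrt{b_j}.$$
Thus $\tau\le2\sqrt{b_j}/\alpha$.

Both $\chi_\alpha(p\|p')$ and $w$ increase with $p\ge p'$, so they are largest at $h=2\Delta$. Lemma 9 therefore gives
$$\chi_\alpha(p_i\|p_i')\le2G(t)\,p_i+\varphi_t(z-v_i).$$
By (2), $\sum_ip_i\prod_{l<i}B_l\le1$. Hence $R\le2G(t)+\sum_i\varphi_t(z-v_i)$.

The numbers $v_i$ depend only on $H_j$. For each value of $H_j$ and each $i$, partition the range of $z-v_i$ into the intervals of Lemma 10. This gives
$$\mathbb E_{Q_j}R\le2G(t)+384\,k\tau a/t.$$
Take $t=\theta/\alpha$ with $\theta=\min\{1/4,X^{1/3}\}$. By (6), the right side is at most $2\theta^2+768X/\theta\lesssim X^{2/3}+X$. Substituting in (8) completes the proof. ∎

We also need the following comparison. If $0\le\delta\le\min\{1/3,1/n\}$, then $N^{1-\delta}/n\ge\frac12\min\{N/n,(N/n)^{2/3}\}$, because $n^{1/n}\le2$. Consequently
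$$\log(1+eN/n)\lesssim\log(1+N^{1-\delta}/n). \tag{9}$$

*Proof of the upper bound.* Write $\mathbb D$ for the divergence between the outputs. Composition gives $\mathbb D\le k\epsilon_\nu\le N/(\alpha-1)$. It is therefore enough to show $\mathbb D\le\epsilon_\rho+O(F/\alpha)$.

**Case 1: $N\le512$ and $y_c\ge N/512$.** Here $F\gtrsim N$, so composition suffices. We exclude this case from now on, and with it the possibility $y_0=N$.

**Case 2: $y_0=1<N$.** Here $n=c$ and $y_c=N^{1-3^{-c}}$. The claim follows from Theorem 7, (7) and (9).

**Case 3: $y_0=b$.** Let $J\le c$ be the last index with $y_J\le1$. Since Case 1 is excluded, $y_j\le N/512$ for all $j\le J$. For $j<J$, this gives $y_{j+1}\ge64y_j$ and $y_j\le1/64$.

We claim that $b_j\le C_1y_j$ for $j\le J$, with $C_1$ universal. This holds at $j=0$. If it holds at $j<J$, then Lemma 11 and $N\sqrt{y_j}=y_{j+1}^{3/2}\le y_{j+1}$ give
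$$b_{j+1}\le\Big(\frac{C_1}{64}+C\big(C_1^{1/3}+C_1^{1/2}\big)+\frac{C_1}4\Big)y_{j+1}\le C_1y_{j+1}$$
for large $C_1$.

Now use $(\alpha-1)\mathbb D\le\log(1+b_c)$.

- If $J=c$, then $b_c\lesssim y_c\asymp F$.
- If $J=c-1$, then Lemma 11 gives $b_c\lesssim y_c^{3/2}$ with $y_c>1$. So $\log(1+b_c)\lesssim F$.
- If $J\le c-2$, then $n=c-J$. Apply Step 1 of the proof of Theorem 7 to the run after $H_J$. With (7), this gives
$$\log(1+b_c)\le\log(1+C_1)+n\log(1+eN/n).$$
Since $y_{J+1}>1$, we have $F\ge\log2$ and $y_c\ge N^{1-3^{-(n-1)}}$. By (9), the right side is $O(F)$. ∎

# D Proof of Theorem 6: the lower bound

Rescale so that $\Delta=1$, and take $T=0$ and $\alpha\ge2$. We specify a query by its values on $D$ and $D'$, which differ by at most one. It takes its $D'$ value on all other datasets.

The analyst may use public coins. Indeed, $e^{(\alpha-1)\mathbb D_\alpha}$ for the pair (coins, transcript) is the average of its values with the coins fixed, so some fixing does at least as well.

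## D.1 A noise with steep tails at several scales

Put $\Lambda(x)=32x^2e^{6x}$.

**Lemma 12.** Let $\eta_1,\dots,\eta_J\in(0,\frac12]$, and let $s_1,\dots,s_J>0$ satisfy $s_{j+1}\ge2s_j$. There are a symmetric log-concave noise $\nu$ and points $\xi_j$ with $S(\xi_j)=\eta_j$ such that:

1. $S(u+h)\le e^{-s_jh}S(u)$ for $u\ge\xi_j$ and $h\ge0$.
2. $S(\xi_J+h)\ge\eta_Je^{-2s_Jh}$ for $h\ge0$.
3. $\chi_\alpha(\nu+h\|\nu)\le\sum_j\eta_j\Lambda(\alpha s_j)$ for $|h|\le2$.

*Proof.* Let $I(w)=\sum_js_j\min\{w,1-w,\eta_j\}$, and solve $S'=-I(S)$ with $S(0)=\frac12$. The function $I$ is Lipschitz, concave, symmetric about $\frac12$, positive on $(0,1)$ and zero at both endpoints. So $S$ is the survival function of a symmetric law with positive density $g=I(S)$. Since $(\log g)'=-I'(S)$ almost everywhere, $g$ is log-concave.

The hazard rate $I(S)/S$ is at least $s_j$ on $[\xi_j,\infty)$, and at most $\sum_js_j\le2s_J$ everywhere. This proves claims 1 and 2.

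For claim 3, assign to $u$ the largest $j$ for which $u$ or $u-h$ lies outside $[-\xi_j,\xi_j]$. If there is no such $j$, then $g(u-h)=g(u)$. Otherwise $|(\log g)'|\le2s_j$ between the two points, so $v=\log(g(u-h)/g(u))$ satisfies $|v|\le4s_j$.

The points assigned to $j$ have probability at most $2\eta_j(1+e^{4s_j})\le4\eta_je^{2\alpha s_j}$. At these points,
$$f_\alpha(e^v)\le e^{\alpha v}-1-\alpha v\le8(\alpha s_j)^2e^{4\alpha s_j}.$$
Summing over $j$ proves the claim. ∎

## D.2 The attack

The analyst spends $J-1$ positive answers locating the threshold, and then $m$ more distinguishing the datasets.

**Lemma 13.** Let $\nu$ be as in Lemma 12, and let $\rho$ be Laplace of rate $s_0\le s_1/2$. Put $r_j=4+J-j$ and $x=\alpha s_J$. Suppose that $m\ge1$, $J-1+m\le c$ and
$$\sum_{j=1}^{J-1}\frac{3r_{j-1}s_j}{\eta_js_{j-1}}+\frac{2000\,m(1+x)^2s_J}{\eta_Js_{J-1}}\le k. \tag{10}$$
Then some analyst achieves $\mathbb D_\alpha(\mathcal M(D)\|\mathcal M(D'))\gtrsim\frac m\alpha\min\{x,x^2\}$.

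*Proof.* **Locating the threshold.** After stage $j<J$, the analyst holds an interval of length $2r_j/s_j$. The initial interval is centered at $0$ and misses $\rho$ with probability $e^{-r_0}$.

In stage $1\le j<J$, let $[l,l']$ be the current interval. Visit the positions $\pi_i=l+i\eta_j/s_j$, for $i\ge1$, up to $l'+r_j/s_j$. At position $\pi_i$, ask the constant query $\pi_i-\xi_j$. It returns $\top$ with probability $S(\xi_j+\rho-\pi_i)$. Stop at the first $\top$ and center the new interval at its position. If there is no $\top$, center it at $0$. The number of queries is at most the $j$-th summand of (10).

Suppose $\rho\in[l,l']$. By Lemma 12, the probability of a $\top$ before position $\rho-r_j/s_j$ is at most $\eta_je^{-r_j}/(1-e^{-\eta_j})\le2e^{-r_j}$. At least $r_j/\eta_j-1$ positions lie in $(\rho,\rho+r_j/s_j]$, and each gives $\top$ with probability at least $\eta_j$. They all give $\bot$ with probability at most $2e^{-r_j}$.

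The final interval, again written $[l,l']$, has length $10/s_{J-1}$. It contains $\rho$ with probability at least $1-4\sum_{r\ge5}e^{-r}>0.95$.

**The last stage.** Drop the subscript $J$ from $s_J,\eta_J,\xi_J$, and put $M=\lceil120m(1+x)/\eta\rceil$. Visit the positions
$$\pi_i=l-\frac{9+x}s+\frac i{sM}\qquad(i\ge1)$$
up to $l'$, stopping at the $m$-th $\top$. This uses at most $M(9+x+10s/s_{J-1})$ queries, which is at most the last term of (10).

Draw independent uniform public signs $\sigma_i$. The $i$-th query has value $\pi_i-\xi-\frac12+\frac{\sigma_i}2$ on $D$ and $\pi_i-\xi-\frac12-\frac{\sigma_i}2$ on $D'$. In this proof, $P$ and $Q$ denote the laws of the whole experiment on $D$ and $D'$.

After averaging over the signs, $\Omega=(\rho,\text{transcript})$ has the same law under $P$ and $Q$. Given $\Omega$, the signs at the positive answers of this stage are independent. Under $P$, the odds of $\sigma_i=+1$ are
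$$S(\xi+\rho-\pi_i)\,/\,S(\xi+\rho-\pi_i+1),$$
and under $Q$ they are the reciprocal. The odds under $P$ are always at least $1$. They are at least $e^s$ when $\pi_i\le\rho$.

Let $E$ be the event that the $m$-th $\top$ of this stage occurs, and does so after the $M$-th query. Split $E$ into $E_g$, where the position of that answer is at most $\rho$, and $E_b=E\setminus E_g$. We claim that
$$\Pr[E_b]\le e^{-4m-5mx},\qquad\Pr[E_g]\ge\tfrac12. \tag{11}$$

Condition on $\rho$ and the earlier stages, and regard all answers of this stage as drawn in advance. Every position $\pi_i\ge\rho-1/s$ gives $\top$ with probability at least $\frac12S(\xi+1/s)\ge\eta/15$. By a Chernoff bound, any $M$ such positions give fewer than $m$ positive answers with probability at most $e^{m-M\eta/24}\le e^{-4m-5mx}$.

If $\rho<\pi_M$, apply this to the first $M$ positions. If $\pi_M\le\rho\le l'$, apply it to the $M$ positions in $(\rho-1/s,\rho]$. If $\rho>l'$, then $E_b$ is impossible. This proves the first part of (11).

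If $\rho\in[l,l']$, the expected number of positive answers among the first $M$ queries is at most $M\eta e^{-8-x}\le121me^{-8}$. Markov's inequality and the Chernoff bound above give $\Pr[E_g]\ge0.95(1-121e^{-8}-e^{-4})\ge\frac12$.

**Case $x\ge12$.** Let $E^+$ be the event that $E$ holds and all $m$ signs are $+1$. Put $P_g=P(E^+\cap E_g)$ and $P_b=P(E^+\cap E_b)$. By (11), $P_g\ge2^{-m-1}$ and $P_b\le e^{-ms}P_g$. The bounds on the odds give
$$\frac{Q(E^+)}{P(E^+)}\le\frac{e^{-ms}P_g+P_b}{P_g+P_b}\le\frac2{1+e^{ms}}\le e^{-ms/2}.$$
The event $E^+$ depends only on the signs and the transcript. By Lemma 2(4), their divergence is at least
$$\frac{ms}2-\frac{(m+1)\log2}{\alpha-1}\ge\frac{mx}{4\alpha}.$$

**Case $x<12$.** Here $s<6$, so $\mu=\tanh(s/2)$ lies in $[s/7,s/2]$. Put $\theta=\alpha\mu/32<\frac12$ and $\gamma=1-1/\alpha$. Let $V=\prod(1+\theta\sigma_i)$, where the product is over the positive answers of this stage.

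Under $Q$ these signs have nonpositive conditional means, so $\mathbb E_QV\le1$. By Hölder's inequality, the divergence of (signs, transcript) is at least $\gamma^{-1}\log\mathbb E_PV^\gamma$.

For $|u|\le\frac12$, we have $(1+u)^\gamma\ge1+\gamma u-2\gamma u^2/\alpha$. Put $v=\gamma\theta\mu<\frac12$. Under $P$, given $\Omega$, every factor of $V^\gamma$ has mean at least $1-v/16\ge e^{-v/8}$. On $E_g$, all $m$ signs have mean at least $\mu$, so every factor has mean at least $1+15v/16\ge e^{v/2}$.

Jensen's inequality and (11) give $\log\mathbb E_PV^\gamma\ge mv/4-mv/16\ge mv/8$. The divergence is therefore at least $m\alpha\mu^2/256\gtrsim mx^2/\alpha$. ∎

## D.3 Choosing the scales

**Proposition 14.** If $a\le\min\{b,1\}$, then $\epsilon^*\gtrsim F/\alpha$.

*Proof.* We choose universal constants in this order: a small $\kappa$, then small $\kappa_1,\kappa_2$, then a large $k_0$.

If $k<k_0$, then $F\le N\lesssim a$. Take both noises to be centered Gaussian with variance $2\alpha/\epsilon_\nu$, and ask one query with values $\pm\frac12$. The answers have total variation distance $\Pr[|\nu-\rho|\le\frac12]\gtrsim\sqrt{\epsilon_\nu/\alpha}$. By (5), $\chi_\alpha\gtrsim\alpha\epsilon_\nu\gtrsim a$, so $\epsilon^*\gtrsim a/\alpha$.

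Now let $k\ge k_0$. Put $\bar y_j=\min\{y_j,1\}$ and $Z_j=\sqrt{\bar y_j/\bar y_{j-1}}$. Since $y_0\ge a$, for $j\ge1$ we have
$$1\le Z_j\le\sqrt{y_j/y_{j-1}}=N/y_j\le k^{3^{-j}}. \tag{12}$$
We claim that if $J\ge1$, $1\le m\le\kappa_2k$ and $J-1+m\le c$, then
$$\epsilon^*\gtrsim\frac m\alpha\log(1+Y),\qquad Y=\min\Big\{\frac Nm,\Big(\frac{N\sqrt{\bar y}}m\Big)^{2/3}\Big\},\qquad\bar y=\bar y_{J-1}. \tag{13}$$

We may assume $J\le\lceil\log_4k\rceil$. Indeed, (12) gives $y_j\ge N/2$ for $j\ge\lceil\log_4k\rceil-1$, so lowering $J$ to $\lceil\log_4k\rceil$ changes $Y$ by at most a constant factor.

Define $x>0$ by $x^2e^{8x}=\kappa_1Y$, and put $Z=\max\{1,x/(\kappa\sqrt{\bar y})\}$. Choose
$$\alpha s_j=2^{j-J}\sqrt{\bar y_j/\bar y}\,\min\{x,\kappa\sqrt{\bar y}\}\quad(0\le j<J),\qquad\alpha s_J=x,$$
$$\eta_j=84\cdot2^{J-j}Z_j/k\quad(1\le j<J),\qquad\eta_J=8000\,m(1+x)^2Z/k.$$
We check the requirements of Lemmas 12 and 13 and the two privacy hypotheses.

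*Length.* We have $s_j/s_{j-1}=2Z_j$ for $1\le j<J$, and $s_J/s_{J-1}=2Z$. All these ratios are at least $2$. Since $\sum_{i\ge1}(5+i)2^{-i}=7$, each of the two parts of (10) is at most $k/2$.

*Tail masses.* For $j<J$, we have $\eta_j\le84k^{-1/6}\le\frac12$. For $j=J$, note that $Y\le k/m$ gives $e^{2x}\le e^2(k/m)^{1/4}$. Also $xe^{2x}\le\sqrt{\kappa_1}\,(N\sqrt{\bar y}/m)^{1/3}$ and $N/\bar y\le k$. Therefore
$$\eta_J\le8000\max\Big\{e^2(m/k)^{3/4},\ \frac{\sqrt{\kappa_1}}\kappa(m/k)^{2/3}\Big\}\le\tfrac12.$$

*Privacy of $\nu$.* For $j<J$, we have $\alpha s_j\le2^{j-J}\kappa\sqrt{\bar y_j}$ and $Z_j\bar y_j\le N$. So $\eta_j\Lambda(\alpha s_j)\lesssim\kappa^22^{j-J}a$. For $j=J$, using $x^3e^{8x}\le(\kappa_1Y)^{3/2}$,
$$\eta_J\Lambda(x)\lesssim\frac mk\max\Big\{\kappa_1Y,\frac{(\kappa_1Y)^{3/2}}{\kappa\sqrt{\bar y}}\Big\}\le\frac{\kappa_1}\kappa\,a.$$
With our choice of constants, the sum over $j$ is at most $a$. By Lemma 12, $\nu$ is $(\alpha,\epsilon_\nu)$-RDP at sensitivity $2$.

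*Privacy of $\rho$.* The noise $\rho$ is $s_0$-DP, and $(\alpha-1)\alpha s_0^2/2\le y_0/8\le\log(1+b)$. By Lemma 2(3), it is $(\alpha,\epsilon_\rho)$-RDP.

Lemma 13 now applies. Since $\min\{x,x^2\}\gtrsim\log(1+x^2e^{8x})\gtrsim\log(1+Y)$, it proves (13).

If $n=1$, take $J=c$ and $m=1$. Then $y_{c-1}\le1$ and $Y=y_c$. If $n\ge2$, take $J=c-n+2$ and $m=\min\{n-1,\lfloor\kappa_2k\rfloor\}\asymp n$. Then $\bar y=1$, and $\log(1+Y)\gtrsim\log(1+N/m)\ge\log(1+y_c/n)$. In both cases, $\epsilon^*\gtrsim F/\alpha$. ∎

## D.4 Large budgets and completion of the proof

Put $\Gamma=\alpha\min\{\epsilon_\rho,k\epsilon_\nu\}$. We must show that $\alpha\epsilon^*\gtrsim F$ and $\alpha\epsilon^*\gtrsim\Gamma$.

If $a\le1$, Proposition 14 gives $\alpha\epsilon^*\gtrsim F\ge\log(1+y_0)\gtrsim\min\{\Gamma,1\}$.

If $a>1$, lower $\epsilon_\nu$ until $a=1$, which cannot increase $\epsilon^*$. The new parameters have $y_0=1$, $N=k$ and $n=c$. Proposition 14 and (9) give $\alpha\epsilon^*\gtrsim c\log(1+ek/c)\ge c$. For the original parameters,
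$$F\le c\log(1+ka/c)\le c\log(1+k/c)+c\alpha\epsilon_\nu.$$

Two statements therefore remain, with universal constants $C_2,C_3$ as large as we wish:

- **(i)** $\epsilon^*\gtrsim c\epsilon_\nu$ when $\alpha\epsilon_\nu\ge C_2$.
- **(ii)** $\alpha\epsilon^*\gtrsim\Gamma$ when $\Gamma\ge C_3$.

Both follow from group privacy. Suppose two nonadaptive lists of query values differ by at most $\alpha$ in each coordinate, and an event has probabilities $P_0$ and $P_1$ under them. Interpolate between the lists in $\lceil\alpha\rceil$ steps and apply Lemma 2(4) at each step. Since $(\frac\alpha{\alpha-1})^{\lceil\alpha\rceil}\le8$ and $\lceil\alpha\rceil\le\frac32\alpha$,
$$12\alpha\epsilon^*\ge\log(1/P_1)-8\log(1/P_0). \tag{14}$$
From here on, $\rho$ is Laplace of rate $\epsilon_\rho$.

**Proof of (i).** Let $\nu$ be Laplace of rate $\epsilon_\nu/2$. Ask $c$ queries with values $(-1)^i\alpha/2$, and consider the event that exactly the even-numbered queries return $\top$. It occurs if $|\rho|<\alpha/2$ and $(-1)^i\nu_i\ge0$ for every $i$. So $P_0\ge2^{-c-1}$.

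When all values are negated, the event forces $\sum_i(-1)^i(\nu_i-\rho)\ge c\alpha/2$. The coefficient of $\rho$ in this sum is $0$ or $1$. A Chernoff bound with parameter $\epsilon_\nu/4$ gives $P_1\le(4/3)^{c+1}e^{-c\alpha\epsilon_\nu/8}$. For large $C_2$, (14) proves (i).

**Proof of (ii) when $\alpha\epsilon_\nu\ge C_2$.** Keep the same noises and put $k'=\min\{k,\lfloor\epsilon_\rho/\epsilon_\nu\rfloor\}$, so that $k'\alpha\epsilon_\nu\ge\Gamma/2$. Consider the event $\bot^{k'}$. When all values are $-\alpha/2$, we have $P_0\ge2^{-k'-1}$. When all values are $\alpha/2$,
$$P_1\le\Pr[\rho>\alpha/4]+\Pr[\nu<-\alpha/4]^{k'}\le e^{-k'\alpha\epsilon_\nu/8}.$$
Again (14) gives the claim.

**Proof of (ii) when $\alpha\epsilon_\nu<C_2$.** Use Lemma 12 with $J=1$, $s_1=10/\alpha$ and $\eta_1=\kappa_3\Gamma/k$. We have $\eta_1\le\kappa_3\alpha\epsilon_\nu\le\kappa_3\min\{C_2,2a\}$. So a small universal $\kappa_3\le\frac12$ ensures $\eta_1\le\frac12$ and $\eta_1\Lambda(10)\le a$.

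Consider the event $\bot^k$. When all values are $-\xi_1-\alpha/2$,
$$P_0\ge\tfrac12(1-\eta_1e^{-5})^k\ge\tfrac12\exp(-2e^{-5}\kappa_3\Gamma).$$
When all values are $-\xi_1+\alpha/2$,
$$P_1\le\Pr[\rho>\alpha/2]+(1-\eta_1)^k\le2e^{-\kappa_3\Gamma}.$$
By (14), $12\alpha\epsilon^*\ge(1-16e^{-5})\kappa_3\Gamma-9\log2\gtrsim\Gamma$ for large $C_3$. This completes the proof of Theorem 6. ∎

*Proof of Theorem 4.* Here $n=1$, $a\asymp\alpha\epsilon_\nu$ and $b\asymp\alpha\epsilon_\rho\le1$. Hence $y_1\asymp\min\{N,(N^2b)^{1/3}\}$. Treating $N\le1$ and $N>1$ separately gives
$$F\asymp\min\big\{N,\ \log(1+(N^2b)^{1/3})\big\}.$$
Finally, $\alpha\min\{\epsilon_\rho,k\epsilon_\nu\}\lesssim y_0\lesssim F$, so Theorem 6 gives $\epsilon^*\asymp F/\alpha$. ∎
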